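# Dual Dynamic Programming without Bootstrapping: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The visit matrix of a policy satisfies two recursions: the Bellman equation for its columns and the flow equation of the dual linear program for its rows. Dual dynamic programming iterates the first, and thereby reproduces value iteration. We ask what happens to control when the second is iterated instead. Greedy improvement then converges on every Markov decision process if and only if the number of updates between improvements tends to infinity. Otherwise it fails on two states, at every discount factor $\gamma$. We next determine the best that any rule can do if it observes expected rewards and selected visit distributions, and may reuse a computed value function $b$ times. After $t$ sweeps, the minimax error of deterministic algorithms is exactly $\frac12\gamma^{D+1}$, where $D$ is the largest integer with $\sum_{i=1}^{D}\lceil i/(b+1)\rceil\le t$. Without such reuse, the optimal rate is therefore $\gamma^{\sqrt{2t}}$, and the number of sweeps required is quadratic in the horizon. The lower bound extends to randomized algorithms at any finite precision.

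**Keywords:** Dynamic Programming, Visit Distributions, Bootstrapping, Convergence, Lower Bounds

## 1. Introduction

Dynamic programming (DP) can be carried out on visit distributions in place of value functions. Wang et al. (2008) develop this idea around a matrix $H$ whose rows are the discounted visit distributions of a policy $\Pi$, one for each starting state-action pair. They record two recursions for it,

$$H=(1-\gamma)I+\gamma P\Pi H\qquad\text{and}\qquad H=(1-\gamma)I+\gamma HP\Pi, \tag{1}$$

and build their operators on the first. Multiplying that recursion by the reward vector gives the Bellman equation, which explains why their tabular algorithms track the primal ones step for step. It is the second recursion that expresses the flow constraint of the dual linear program. It moves each distribution forward in time, and it has no counterpart on value functions. Can it replace the first?

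For a fixed policy it can. Blier et al. (2021) study the second recursion, which they call the backward Bellman equation, as a way to learn the successor representation of Dayan (1993). Its one-row form underlies off-policy corrections (Hallak and Mannor, 2017; Gelada and Bellemare, 2019), and van der Laan and Kallus (2026) show that a projected version is stable without Bellman completeness. These advantages make the recursion attractive for control, but we know of no analysis in which the policy is improved while it runs. The known lower bounds on iterative planning do not settle the matter. They concern combinations of Bellman backups (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023) or mirror descent with exact evaluation (Johnson et al., 2023), and they all decay geometrically, as $\gamma^t$.

In this paper we show that the two recursions differ sharply in control. We first characterize the schedules under which greedy improvement converges with the second recursion; the analogue of value iteration is not among them. We then allow arbitrary rules for choosing policies, and count how often a rule *bootstraps*, meaning that it supplies a value function to be averaged under its visit distributions. Our main result, Theorem 10, gives the exact minimax error for every number of sweeps and every number of bootstraps. Matching $D$ steps of value iteration takes exactly

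$$N(D,b)=\sum_{i=1}^{D}\Big\lceil\frac{i}{b+1}\Big\rceil=\Theta\Big(D+\frac{D^2}{b+1}\Big) \tag{2}$$

sweeps with $b$ bootstraps. When every sweep may bootstrap, this is the familiar geometric rate. With $o(t)$ bootstraps in $t$ sweeps, no geometric rate is possible. The formula thus measures what is lost by doing without value functions.

## 2. Preliminaries

We use the notation of Wang et al. (2008). A Markov decision process (MDP) has finite state and action sets $S$ and $A$, a row stochastic $|S||A|\times|S|$ transition matrix $P$, a reward vector $\mathbf r\in[0,1]^{|S||A|}$, and a discount factor $0<\gamma<1$. A policy is an $|S|\times|S||A|$ matrix $\Pi$ whose row $s$ is a distribution on the pairs $(s,a)$. It is *greedy* for $\mathbf q$ if $(\Pi\mathbf q)(s)=\max_a\mathbf q(s,a)$ for every $s$. Its visit matrix

$$H_\Pi=(1-\gamma)\sum_{i\ge0}\gamma^i(P\Pi)^i$$

is row stochastic and satisfies both equations in (1).

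We scale all values by $1-\gamma$, so that they lie in $[0,1]$. The action values of $\Pi$ are then $\mathbf q_\Pi=H_\Pi\mathbf r$. The Bellman operators are $\mathcal T_\Pi\mathbf q=(1-\gamma)\mathbf r+\gamma P\Pi\mathbf q$ and $\mathcal T\mathbf q=\max_\Pi\mathcal T_\Pi\mathbf q$, and the optimal values are $\mathbf q^*$ and $\mathbf v^*$.

The *error* of an estimate $\hat{\mathbf q}$ is $\|\hat{\mathbf q}-\mathbf q^*\|_\infty$. A *plan* is a sequence of policies used at successive time steps, so a stationary policy is a special case. The *loss* of a plan is the largest amount, over starting states, by which its value falls short of $\mathbf v^*$.

## 3. DP with Flow Updates

The two recursions give two operators, the *backup* and the *flow update*:

$$\mathcal O_\Pi H=(1-\gamma)I+\gamma P\Pi H,\qquad \mathcal F_\Pi H=(1-\gamma)I+\gamma HP\Pi .$$

Both preserve row stochasticity.

### 3.1 Policy Evaluation

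**Backup.** Since $(\mathcal O_\Pi H)\mathbf r=\mathcal T_\Pi(H\mathbf r)$, a run of $m$ backups evaluates $\Pi$ to accuracy $\gamma^m$.

**Flow Update.** The vector $(\mathcal F_\Pi H)\mathbf r$ is not determined by $H\mathbf r$. Nevertheless, the same guarantee holds.

**Lemma 1** *If $H$ is row stochastic, then $\|(\mathcal F_\Pi^mH)\mathbf r-\mathbf q_\Pi\|_\infty\le\gamma^m$.*

**Proof** By (1), $\mathcal F_\Pi^mH-H_\Pi=\gamma^m(H-H_\Pi)(P\Pi)^m$. Both $H(P\Pi)^m\mathbf r$ and $H_\Pi(P\Pi)^m\mathbf r$ have entries in $[0,1]$. ■

### 3.2 Policy Improvement

Fix a schedule of positive integers $m_1,m_2,\dots$ and start from $H_0=I$. Phase $j$ selects a policy $\Pi_j$ that is greedy for $H_{j-1}\mathbf r$, and then performs $m_j$ updates.

**Backup.** Here the vectors $H_j\mathbf r$ follow modified policy iteration, which converges for every schedule (Puterman and Shin, 1978; Puterman, 1994). The schedule $m_j=1$ gives the off-policy operator of Wang et al. (2008).

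**Flow Update.** The corresponding algorithm is

$$H_j=\mathcal F_{\Pi_j}^{m_j}H_{j-1}. \tag{3}$$

The usual analysis of approximate policy iteration (Bertsekas and Tsitsiklis, 1996) gives a sufficient condition for convergence.

**Theorem 2** *If $m_j\to\infty$, then $H_j\mathbf r\to\mathbf q^*$. If $m_j=j$, then $\|H_j\mathbf r-\mathbf q^*\|_\infty\le 2j\gamma^j/(1-\gamma)$.*

**Proof** Write $\mathbf q=\mathbf q_{\Pi_j}$, $\Pi'=\Pi_{j+1}$ and $\delta=\gamma^{m_j}$. By Lemma 1, $\Pi'$ is greedy for a vector within $\delta$ of $\mathbf q$. Hence $\mathcal T_{\Pi'}\mathbf q\ge\mathcal T\mathbf q-2\gamma\delta\mathbf 1\ge\mathbf q-2\gamma\delta\mathbf 1$, and

$$\mathbf q_{\Pi'}=\mathbf q+(I-\gamma P\Pi')^{-1}(\mathcal T_{\Pi'}\mathbf q-\mathbf q)\ge\mathbf q-\frac{2\gamma\delta}{1-\gamma}\mathbf 1 .$$

Applying $\mathcal T_{\Pi'}$ to both sides gives $\mathbf q_{\Pi'}\ge\mathcal T\mathbf q-\frac{2\gamma\delta}{1-\gamma}\mathbf 1$. Therefore $\varepsilon_j=\|\mathbf q^*-\mathbf q_{\Pi_j}\|_\infty$ satisfies

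$$\varepsilon_1\le\gamma,\qquad \varepsilon_{j+1}\le\gamma\varepsilon_j+\frac{2\gamma^{m_j+1}}{1-\gamma}.$$

If $m_j\to\infty$, then $\varepsilon_j\to0$. If $m_j=j$, induction gives $\varepsilon_j\le\gamma^j\big(1+\frac{2(j-1)}{1-\gamma}\big)$. Both claims follow from $\|H_j\mathbf r-\mathbf q^*\|_\infty\le\varepsilon_j+\gamma^{m_j}$. ■

For flow updates, the condition is also necessary.

**Theorem 3** *Fix any $0<\gamma<1$. If $m_j\not\to\infty$, there is an MDP with two states and two actions on which $H_j\mathbf r\not\to\mathbf q^*$. If the schedule is bounded, there is such an MDP on which $\Pi_j$ is strictly suboptimal for every odd $j$.*

**Proof** One state is absorbing and has reward zero. In the other state, $s$, action $a$ stays with probability $\beta_a$, is absorbed otherwise, and earns $r_a$, where

$$\beta_1=1,\quad r_1=1-\gamma,\qquad \beta_2=\tfrac12,\quad r_2=1-\tfrac\gamma2-\sigma,\qquad 0\le\sigma<\tfrac\gamma2 .$$

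Put $\omega_a=1/(1-\gamma\beta_a)$. Always taking action 1 has value $1-\gamma$, and always taking action 2 has value $(1-\gamma)(1-\sigma\omega_2)$.

Let $a_i$ be the action used at $s$ in the $i$th flow update. Define $w_1=\omega_1$ and $w_{i+1}=1+\gamma\beta_{a_i}w_i$. Induction shows that after $i\ge1$ updates,

$$H_{(sa,sa')}=(1-\gamma)\big(1\{a'=a\}+\gamma\beta_aw_i\,1\{a'=a_i\}\big).$$

Consequently

$$(H\mathbf r)(s,1)-(H\mathbf r)(s,2)=(1-\gamma)B_i,\qquad B_i=\sigma+\tfrac\gamma2\,(w_ir_{a_i}-1). \tag{4}$$

An update with action $a$ multiplies $w_i-\omega_a$ by $\gamma\beta_a$, so $w_i$ stays in $[\omega_2,\omega_1]$. This interval has length $\Omega=\frac\gamma2\omega_1\omega_2$. Since $r_2>r_1$, the first phase uses action 2.

Consider a phase of length $m$ that uses action 2 and either comes first or follows action 1. At its first update, $w_i-\omega_2\ge(1-\gamma)\Omega=\frac\gamma2\omega_2$. At its last update, therefore, $w_i\ge(1+x)\omega_2$ with $x=(\gamma/2)^m$. Since $\frac\gamma2\omega_2\le1$,

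$$B_i\ge\sigma+\tfrac\gamma2\big((1+x)(1-\sigma\omega_2)-1\big)\ge x\big(\tfrac\gamma2-\sigma\big)>0 .$$

The next phase thus uses action 1.

Now consider a phase of length $m$ that uses action 1 and follows action 2. At its first update, $\omega_1-w_i\ge(1-\frac\gamma2)\Omega=\frac\gamma2\omega_1$. At its last update, $w_i\le(1-\gamma^m/2)\omega_1$, and so

$$B_i\le\sigma-\gamma^{m+1}/4 .$$

If $\sigma=0$, the actions therefore alternate under every schedule, and $|B_i|\ge(\gamma/2)^{m_j+1}$ at the end of phase $j$. Here $\mathbf q^*(s,1)=\mathbf q^*(s,2)$, so by (4) convergence requires $m_j\to\infty$. If $m_j\le m$ for all $j$, take $0<\sigma<\gamma^{m+1}/4$. The actions still alternate, and action 2 is strictly suboptimal. ■

For instance, take $\gamma=0.9$, $r_1=0.1$, $r_2=0.35$ and $m_j=1$. Every other iteration then selects a policy that earns $7/11$ of the optimal return from $s$. No approximation or sampling is involved.

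## 4. General Flow Algorithms

With $m_j=j$, Theorem 2 gives an error of roughly $\gamma^{\sqrt{2t}}$ after $t$ updates. One might hope to recover $\gamma^t$ through damping, momentum, restarts, or a gentler choice of policies. We now define a class of algorithms that contains all of these.

### 4.1 Sweeps and Bootstraps

A *flow algorithm* knows $S$, $A$, $\gamma$ and $\mathbf r$, and has unlimited computation. It learns about $P$ through a store of matrices, initially $\mathcal X_0=\{I\}$. Sweep $i$ has three steps.

1. The algorithm announces a policy $\Pi_i$ and a distribution $\boldsymbol\nu_i$ on state-action pairs. It may also announce a vector $\mathbf v\in[0,1]^{|S|}$, which counts as one *bootstrap*.
2. Every stored matrix is moved forward: $\mathcal X_i=\mathcal X_{i-1}\cup\{XP\Pi_i:X\in\mathcal X_{i-1}\}$.
3. For every $X\in\mathcal X_{i-1}$, and every $\boldsymbol\nu$ and $\mathbf v$ announced so far, the algorithm receives

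$$XP\Pi_i\mathbf r,\qquad \boldsymbol\nu^\top XP\Pi_i,\qquad XP\mathbf v. \tag{5}$$

Announcements may depend on all earlier answers. After $t$ sweeps, the algorithm returns an estimate of $\mathbf q^*$ and a plan.

Any matrix $H$ obtained from $I$ by flow updates and linear combinations lies in the span of the store. The algorithm therefore knows $H\mathbf r$, which is all that dual policy improvement consults. It also knows the complete distributions $\boldsymbol\nu^\top H$ for the starting distributions it has chosen. Thus (3) and the variants above are flow algorithms with no bootstraps. So are policy iteration and policy gradient methods that use exact expectations of truncated rollouts. Value iteration is a flow algorithm that bootstraps in every sweep after the first.

Some restriction on reading the store is unavoidable: an algorithm that inspected every entry would know $P$ after one sweep.

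### 4.2 An Upper Bound

Let $D(t,b)$ be the largest integer $D\ge0$ with $N(D,b)\le t$, where $N$ is defined in (2).

Value iteration places each new greedy policy *first* in a product of transition matrices, whereas a sweep can only place it *last*. The remedy is to start again and replay the earlier policies. For $b=0$, this is the schedule of policy search by dynamic programming (Bagnell et al., 2003). A bootstrap shortens the replay, much as in multi-step fixed-horizon learning (De Asis et al., 2020).

**Theorem 4** *Let $D=D(t,b)$. A deterministic flow algorithm with $t$ sweeps and at most $b$ bootstraps achieves error at most $\frac12\gamma^{D+1}$ and loss at most $\gamma^{D+1}$ on every MDP.*

**Proof** Let $\mathbf q_0=(1-\gamma)\mathbf r$ and $\mathbf q_{j+1}=\mathcal T\mathbf q_j$, and let $G_j$ be greedy for $\mathbf q_j$. For $k\ge1$,

$$\mathbf q_{j+k}=(1-\gamma)\sum_{l=0}^{k-1}\gamma^l(PG_{j+k-1})\cdots(PG_{j+k-l})\,\mathbf r+\gamma^k(PG_{j+k-1})\cdots(PG_{j+1})\,PG_j\mathbf q_j,$$

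where empty products equal $I$. Suppose that $\mathbf q_j,\dots,\mathbf q_{j+k-1}$ are known, and that either $j=0$ or the vector $G_j\mathbf q_j$ has been announced. Then $k$ sweeps with the policies $G_{j+k-1},\dots,G_j$ reveal every term. Hence $c$ further iterates cost $1+\dots+c$ sweeps and one bootstrap, with no bootstrap needed when $j=0$.

Split the $D$ iterates into $b+1$ consecutive blocks whose sizes differ by at most one. The total cost is $N(D,b)\le t$ sweeps.

Since $\mathbf q_D\le\mathbf q^*\le\mathbf q_D+\gamma^{D+1}\mathbf 1$, the midpoint of these bounds has the stated error. A plan beginning with $G_D,\dots,G_0$ has value at least $G_D\mathbf q_D\ge\mathbf v^*-\gamma^{D+1}\mathbf 1$. ■

## 5. Lower Bounds

The algorithm just given ignores most of the exponentially many answers in (5). We now show that it cannot be improved. The proof uses a resisting oracle (Nemirovski and Yudin, 1983) on a form of combination lock. An ordinary lock would not suffice, because exact evaluation of the uniform policy reveals all of its correct actions at once. We instead make the effect of every uninformed policy cancel exactly.

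Throughout, $D=D(t,b)$, $\ell=D+1$, $|A|\ge2$ and $\theta=1/|A|$.

### 5.1 Layered MDPs

Layer 0 consists of two absorbing states, $\top$ and $\bot$. Every action at $\top$ earns reward 1, and all other rewards are zero. Layers $1,\dots,\ell$ have $n$ states each.

Each layer $k$ carries two distributions on its states, a good one $\mathbf g_k$ and a bad one $\mathbf f_k$. Put

$$\mathbf u_k=\theta\mathbf g_k+(1-\theta)\mathbf f_k,\qquad \mathbf e_k=\mathbf g_k-\mathbf f_k .$$

In layer 0, $\mathbf g_0$ and $\mathbf f_0$ are the point masses at $\top$ and $\bot$. For $k\ge1$ we require $\mathbf u_k$ to be uniform.

Each layer $k\ge1$ also carries a vector $\boldsymbol\alpha_k$ on its state-action pairs, with entries in $[-\theta,1-\theta]$ and with $\bar{\boldsymbol\alpha}_k(s):=\max_a\boldsymbol\alpha_k(s,a)\ge0$. All these vectors are extended by zero outside their layer. A pair $(s,a)$ in layer $k$ moves according to

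$$\mathbf u_{k-1}+\boldsymbol\alpha_k(s,a)\,\mathbf e_{k-1},$$

which is a mixture of $\mathbf g_{k-1}$ and $\mathbf f_{k-1}$.

Let $P_0$ be the transition matrix obtained when all $\boldsymbol\alpha_k$ vanish; it does not depend on our choices. Define

$$P_h=P_0+\sum_{k=1}^h\boldsymbol\alpha_k\mathbf e_{k-1}^\top,\qquad\text{so that } P=P_\ell. \tag{6}$$

The *margin* of layer $k$ is $\mathbf e_k^\top\bar{\boldsymbol\alpha}_k$. We call the layer *$\delta$-hidden* from a collection of vectors $\mathbf v$, policies $\Pi$ and distributions $\boldsymbol\nu$ if, for all members of the collection,

$$|\mathbf e_k^\top\mathbf v|\le\delta,\qquad|\mathbf e_k^\top\Pi\boldsymbol\alpha_k|\le\delta,\qquad|\mathbf u_k^\top\Pi\boldsymbol\alpha_k|\le\delta,\qquad|\boldsymbol\nu^\top\boldsymbol\alpha_k|\le\delta. \tag{7}$$

A layer can be exactly hidden while having margin close to 1. The proof rounds to a vertex twice, in the manner of Beck and Fiala (1981).

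**Lemma 5** *For any collection with fewer than $K$ members, where $K<\theta n$, there is a layer that is 0-hidden from it and has margin at least $(1-\theta)\big(1-\frac{K}{\theta n}\big)$.*

**Proof** Suppose the collection has $K_1$ vectors and $K_2$ other members. All sums below are within the layer.

Consider the polytope of $\chi\in[0,1]^n$ such that $\sum_s\chi_s=\theta n$ and $\sum_s\chi_s\mathbf v(s)=\theta\sum_s\mathbf v(s)$ for each given $\mathbf v$. It contains $\theta\mathbf 1$, so it has a vertex $\chi$. At most $K_1+1$ coordinates of a vertex are fractional. Hence $C=\{s:\chi_s=1\}$ has at least $\theta n-K_1-1$ elements. Set

$$\mathbf g=\frac{\chi}{\theta n},\qquad \mathbf f=\frac{\mathbf 1-\chi}{(1-\theta)n}.$$

Then $\mathbf u$ is uniform, $\mathbf e^\top\mathbf v=0$ for each given $\mathbf v$, and $\mathbf e$ equals $1/(\theta n)$ on $C$.

Next consider the polytope of nonnegative arrays $y$ on $C\times A$ whose rows sum to 1 and which satisfy

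$$\sum_{s\in C,\,a}\Pi_{(s,sa)}\,(y_{sa}-\theta)=0,\qquad\sum_{s\in C,\,a}\boldsymbol\nu(s,a)\,(y_{sa}-\theta)=0$$

for each given $\Pi$ and $\boldsymbol\nu$. It contains the constant array $\theta$. A vertex $y$ has at most $|C|+K_2$ positive entries, so all but at most $K_2$ of its rows are unit vectors.

Set $\boldsymbol\alpha=y-\theta$ on $C\times A$, and zero elsewhere. Since $\mathbf e$ and $\mathbf u$ are constant on $C$, (7) holds with $\delta=0$. Finally, $\bar{\boldsymbol\alpha}$ is nonnegative, vanishes outside $C$, and equals $1-\theta$ at $\theta n-K$ or more states. This gives the margin. ■

Large margins make the top layer matter.

**Lemma 6** *Suppose every layer $k\ge1$ has margin at least $\kappa>0$. Then the optimal action values of $P_\ell$ and $P_{\ell-1}$ differ by at least $(\gamma\kappa)^\ell$ in some entry. If layer $\ell$ is $\delta$-hidden from $\Pi$, then any plan that begins with $\Pi$ has loss at least $(\gamma\kappa)^\ell-\delta$ in $P_\ell$.*

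**Proof** Let $\Delta_k=\mathbf e_k^\top\mathbf v^*$, so that $\Delta_0=1$ and $\Delta_k\le1$. In layer $k\ge1$,

$$\mathbf q^*(s,a)=\gamma\,\mathbf u_{k-1}^\top\mathbf v^*+\gamma\Delta_{k-1}\boldsymbol\alpha_k(s,a). \tag{8}$$

If $\Delta_{k-1}\ge0$, maximizing over $a$ and using $\mathbf e_k^\top\mathbf 1=0$ gives $\Delta_k=\gamma\Delta_{k-1}\mathbf e_k^\top\bar{\boldsymbol\alpha}_k$. Thus $\Delta_k\ge(\gamma\kappa)^k$.

Every nonnegative vector $\mathbf x$ on layer $\ell$ has an entry at least $\mathbf g_\ell^\top\mathbf x\ge\mathbf e_\ell^\top\mathbf x$. Taking $\mathbf x=\bar{\boldsymbol\alpha}_\ell$ shows that some entry of $\boldsymbol\alpha_\ell$ is at least $\kappa$. The two MDPs agree below layer $\ell$, so (8) proves the first claim.

The loss of the plan at $s$ is at least $(\mathbf v^*-\Pi\mathbf q^*)(s)$. In layer $\ell$ this equals $\gamma\Delta_{\ell-1}\mathbf x(s)$, where now $\mathbf x=\bar{\boldsymbol\alpha}_\ell-\Pi\boldsymbol\alpha_\ell\ge0$. Since $\mathbf e_\ell^\top\mathbf x\ge\kappa-\delta$, the second claim follows. ■

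### 5.2 The Adversary

The adversary *opens* the layers one at a time. It keeps the number $h$ of layers opened, the sweep $\tau_h$ in which layer $h$ was opened, and the value $p$ that $h$ had at the latest bootstrap. Initially $h=p=\tau_0=0$. After the announcements of sweep $i$, it proceeds as follows.

1. If the algorithm has just bootstrapped, set $p\leftarrow h$.
2. If $i-\tau_h\ge h+1-p$, open the next layer: set $h\leftarrow h+1$ and $\tau_h\leftarrow i$.
3. Compute all answers in (5), including the matrices $X$, with $P_h$ in place of $P$.

We regard the first policy of the returned plan as announced at time $t+1$. We put $\tau_k=t+1$ for layers that are never opened.

**Lemma 7** *At most $D$ layers are opened. Moreover, when sweep $i$ is answered,*

$$p<h\qquad\text{and}\qquad i-\tau_h\le h-p. \tag{9}$$

**Proof** Opening layer $h+1$ takes at least $h+1-p$ sweeps after opening layer $h$. The bootstraps divide the run into at most $b+1$ stretches. Within each stretch, the positive integers $h+1-p$ attached to the openings are distinct. Each value therefore occurs at most $b+1$ times, and opening $h$ layers takes at least $N(h,b)$ sweeps. Hence $h\le D$.

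If a layer is opened in sweep $i$, then $h>p$ and $i=\tau_h$. Otherwise $1\le i-\tau_h\le h-p$. Both cases give (9). ■

The key step is that these answers stay consistent with the final MDP, although each layer is hidden only from announcements made up to its own opening.

**Lemma 8** *Suppose each layer $k\ge1$ is $\delta$-hidden from everything announced up to and including time $\tau_k$. Then every answer is within $2t\ell\delta$ of its true value under $P$, in the max-norm for column vectors and the 1-norm for row vectors.*

**Proof** Fix a sweep $i$, with $h$ and $p$ as in (9). Each answer contains at most $t$ factors $P$. We replace them by $P_h$ one at a time.

*Columns.* The vector $\Pi_i\mathbf r$ is the indicator of $\top$. Hence every column answer has the form $P\Pi_{i_1}P\cdots\Pi_{i_j}P\mathbf v$, where $\mathbf v$ is this indicator or an announced vector. Replace the factors from right to left. Each replacement changes the answer by a stochastic matrix times $(P-P_h)\mathbf w$, where

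$$\mathbf w=\Pi_{j_1}P_h\cdots\Pi_{j_c}P_h\mathbf v,\qquad c\ge0,\quad j_1<\dots<j_c<i .$$

By (6), $\|(P-P_h)\mathbf w\|_\infty\le\max_{h\le k<\ell}|\mathbf e_k^\top\mathbf w|$. We show that this maximum is at most $\delta$.

First observe that

$$|\mathbf e_k^\top\mathbf v|\le\delta\quad\text{for all }k>p. \tag{10}$$

Indeed, for these layers $\tau_k$ is no earlier than the latest bootstrap, and the indicator of $\top$ vanishes on them.

Let $k>h$. If $c=0$, then (10) applies. If $c\ge1$, then $\mathbf w$ is constant on layer $k$, because all rows of $P_h$ in that layer coincide. In that case $\mathbf e_k^\top\mathbf w=0$.

It remains to treat $k=h$. For $1\le k\le h$, any policy $\Pi$ and any $\mathbf x\in[0,1]^{|S|}$, the identity $\mathbf e_k^\top\mathbf 1=0$ gives

$$\mathbf e_k^\top\Pi P_h\mathbf x=(\mathbf e_k^\top\Pi\boldsymbol\alpha_k)\,(\mathbf e_{k-1}^\top\mathbf x). \tag{11}$$

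Each factor is a difference of two averages of numbers in an interval of length 1, so it has absolute value at most 1. There are two cases.

- If $c\ge h-p$, then (9) gives $c\ge1$ and $j_1\le i-c\le\tau_h$. Layer $h$ is therefore hidden from $\Pi_{j_1}$, and (11) gives $|\mathbf e_h^\top\mathbf w|\le\delta$.
- If $c<h-p$, then $c$ applications of (11), followed by (10), give $|\mathbf e_h^\top\mathbf w|\le|\mathbf e_{h-c}^\top\mathbf v|\le\delta$.

The total change in a column answer is thus at most $t\delta$.

*Rows.* Replace the factors from left to right. Each replacement changes the answer by $\mathbf z^\top(P-P_h)$ times a stochastic matrix. Here $\mathbf z$ is either an announced distribution, or satisfies $\mathbf z^\top=\mathbf y^\top P_h\Pi$ for some distribution $\mathbf y$ and an announced policy $\Pi$. By (6), the change has 1-norm at most $2\sum_{k>h}|\mathbf z^\top\boldsymbol\alpha_k|$.

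Every layer $k>h$ is hidden from all announcements so far, so in the first case each term is at most $\delta$. In the second case, layer $k$ is entered only from layer $k+1$, if at all, and the rows of $P_h$ there equal $\mathbf u_k^\top$. Hence $\mathbf z^\top\boldsymbol\alpha_k=\lambda\,\mathbf u_k^\top\Pi\boldsymbol\alpha_k$ for some $\lambda\in[0,1]$, and each term is again at most $\delta$. The total change is at most $2t\ell\delta$. ■

### 5.3 The Exact Rate

**Theorem 9** *Let $|A|\ge2$ and $n>(3t+2)|A|$, and put*

$$\kappa=\Big(1-\frac1{|A|}\Big)\Big(1-\frac{(3t+2)|A|}{n}\Big).$$

*Among MDPs with $(D+1)n+2$ states and $|A|$ actions, every deterministic flow algorithm with $t$ sweeps and at most $b$ bootstraps has worst-case error at least $\frac12(\gamma\kappa)^{D+1}$ and worst-case loss at least $(\gamma\kappa)^{D+1}$.*

**Proof** Run the algorithm against the adversary. At time $\tau_k$, choose layer $k$ by Lemma 5 so that it is 0-hidden from everything announced so far. This is legitimate because no earlier answer involves layer $k$. There are at most $3t+1$ announcements, so every margin is at least $\kappa$.

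By Lemma 8 with $\delta=0$, all answers are exactly correct for $P_\ell$. By Lemma 7, layer $\ell$ is never opened. Replacing $\boldsymbol\alpha_\ell$ by zero therefore changes no answer, and it preserves (7). So the answers are also exactly correct for $P_{\ell-1}$.

The algorithm thus returns the same output on both MDPs, and layer $\ell$ is 0-hidden from the first policy of its plan. Lemma 6 gives both bounds. ■

Letting $n$ and then $|A|$ tend to infinity matches Theorem 4 and proves our main result.

**Theorem 10** *Among deterministic flow algorithms with $t$ sweeps and at most $b$ bootstraps, and over all finite MDPs with discount $\gamma$ and rewards in $[0,1]$,*

$$\min_{\text{algorithms}}\ \sup_{\text{MDPs}}\ \text{error}=\tfrac12\gamma^{D(t,b)+1},\qquad \min_{\text{algorithms}}\ \sup_{\text{MDPs}}\ \text{loss}=\gamma^{D(t,b)+1}.$$

*In particular, without bootstrapping the minimax error is*

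$$\tfrac12\,\gamma^{\lfloor(1+\sqrt{8t+1})/2\rfloor}.$$

To guarantee loss $\varepsilon$, exactly $N(D,b)$ sweeps are therefore necessary and sufficient, where $D$ is the least nonnegative integer with $\gamma^{D+1}\le\varepsilon$. For fixed $0<\varepsilon<1$ and $\gamma\to1$, an algorithm that never bootstraps needs

$$(1+o(1))\,\frac{\log^2(1/\varepsilon)}{2(1-\gamma)^2}$$

sweeps, against $(1+o(1))\log(1/\varepsilon)/(1-\gamma)$ for value iteration. More generally, $D(t,b)\le\sqrt{2t(b+1)}$, so a geometric rate requires bootstrapping in a constant fraction of the sweeps. The simple schedule $m_j=j$ of Theorem 2, which stores one matrix and never restarts, already has the optimal exponent $\sqrt{2t}$ for $b=0$.

The hard instances need not be large. Taking $|A|=2\ell$ and $n=4\ell^2(3t+2)$ gives $\kappa^\ell\ge\frac14$, so MDPs of size polynomial in $t$ come within a factor 4 of the minimax values. Even with two actions, Theorem 9 gives a worst-case error of at least $\frac12(\gamma/2)^{D+1}$, which rules out a geometric rate when $b=o(t)$.

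The proof also tolerates a more generous model. Each sweep may announce any bounded number of policies and distributions, and each bootstrap any bounded number of vectors. Only the value of $K$ in Lemma 5 changes. Vectors announced in the first sweep are free, since they leave $p=0$. Tracking a fixed list of state features alongside the reward therefore does not change the answer.

### 5.4 Randomization and Finite Precision

The hard instances have rewards that do not depend on the action, and with exact arithmetic some such ties are needed. If every state has two actions with different rewards, then for any $\mathbf v$ there are policies with $(\Pi-\Pi')\mathbf r=\lambda\mathbf v$ for a small $\lambda>0$. An algorithm can then obtain $P\mathbf v$ by encoding a value function in its action probabilities. We now show that, at finite precision, the lower bound needs neither exact ties nor determinism.

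Say that answers have *precision* $\eta$ if an adversary may alter each of them by up to $\eta$, in the norms of Lemma 8.

**Theorem 11** *For every $\eta>0$, every randomized flow algorithm with $t$ sweeps, at most $b$ bootstraps and answers of precision $\eta$ has worst-case expected error at least $\frac12\gamma^{D+1}$ and worst-case expected loss at least $\gamma^{D+1}$.*

**Proof** Let $n=|A|^2$, and draw the layers independently as follows. Choose a uniformly random set $C$ of $|A|$ states. Let $\mathbf g$ and $\mathbf f$ be uniform on $C$ and its complement. Give each $s\in C$ an independent uniform action $a_s$. Put $\boldsymbol\alpha(s,a)=1\{a=a_s\}-\theta$ for $s\in C$, and zero elsewhere. The margin is $1-\theta$.

For fixed $\mathbf v$, $\Pi$ and $\boldsymbol\nu$, each quantity in (7) has expectation at most $\sqrt\theta$:

- We have $\mathbf e^\top\mathbf v=(\mathbf g^\top\mathbf v-\mathbf u^\top\mathbf v)/(1-\theta)$. Here $\mathbf g^\top\mathbf v$ is a mean of $|A|$ draws without replacement, with expectation $\mathbf u^\top\mathbf v$ and variance at most $\theta/4$.
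- Given $C$, the quantity $\mathbf e^\top\Pi\boldsymbol\alpha$ is a mean of $|A|$ independent centered terms bounded by 1. Also $\mathbf u^\top\Pi\boldsymbol\alpha=\theta\,\mathbf e^\top\Pi\boldsymbol\alpha$.
- The quantity $|\boldsymbol\nu^\top\boldsymbol\alpha|$ is at most the mass that $\boldsymbol\nu$ gives to $C\times A$, whose expectation is $\theta$.

Run the algorithm against the adversary of Section 5.2, using these layers. The announcements up to time $\tau_k$ are determined by the algorithm's random bits and the layers below $k$, so they are independent of layer $k$. Put $\delta=\theta^{1/4}$. By Markov's inequality and a union bound, the hypothesis of Lemma 8 holds with probability at least $1-\ell(4t+2)\theta^{1/4}$.

Take $|A|$ so large that $2t\ell\delta\le\eta/2$. On this event, the adversary's answers are admissible for both $P_\ell$ and $P_{\ell-1}$. For either MDP, let the actual answers be those of the adversary while they remain admissible, and the true answers afterwards.

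On the same event, Lemma 6 shows that the loss in $P_\ell$ is at least $(\gamma(1-\theta))^\ell-\delta$, and that the errors in the two MDPs sum to at least $(\gamma(1-\theta))^\ell$. Average over the layers and the random bits, and let $|A|\to\infty$. ■

This proof uses only half of the allowed precision. The rewards may therefore be perturbed by up to $\eta/2$, removing all ties, while the adversary keeps answering for the original rewards. Values change by at most $\eta/2$, so both bounds survive up to an additive $\eta$.

## 6. Conclusion

The two recursions for the visit matrix are equally good for evaluating a policy, but they differ for finding one. With the flow recursion, greedy improvement converges on all MDPs exactly when the phases grow without bound. Without bootstrapping, no deterministic flow algorithm extracts more from $t$ sweeps, in the worst case, than value iteration extracts from about $\sqrt{2t}$ steps. Formula (2) gives the exact saving from each bootstrap.

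These are worst-case results for the access model of Section 4.1, and they do not apply to an algorithm that reads the whole transition matrix. Two cases are left open: randomized algorithms with exact answers, and the exact rate for a fixed number of actions, where Theorems 4 and 9 leave a gap. It would also be useful to know whether the stability of projected flow updates can be retained by an approximate method that bootstraps only occasionally.
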